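\documentclass{article}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Nu}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Limits of consistent estimation without the rank for an errors-in-variables
regression model with collinearity and finite variance noise}
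\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far the assumption of a known rank can be removed from Aishima's strong consistency theorem for truncated total least squares. The model has $n$ explanatory variables and $k<n$ exact rows. The noise rows are i.i.d.\ with mean zero and covariance $\sigma^2I$, and nothing more is assumed about them. If neither the rank nor $\sigma$ is known, no estimator can guarantee an asymptotic probability above $1/(n-k)$ of coming within a prescribed distance of even one solution. A random guess of the rank attains this bound. If $\sigma$ is known exactly, a rank selected with the help of the largest projected row restores strong consistency for the whole solution set. Both facts are special cases of an exact result covering arbitrary prior information on the rank and $\sigma$. When the noise entries are i.i.d., neither number is needed. Even then, for $n-k\ge2$, no function of the singular values and right singular vectors is consistent for the minimal norm solution in all models.
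\end{abstract}

\noindent
{\em Keywords}: Total least squares, truncated singular value decomposition, rank selection, consistent estimation, lower bounds

\noindent
{\em MSC}: 65F20, 62H12, 62F12, 60F15

\section{Introduction}
This study concerns the errors-in-variables regression model behind an overdetermined system $AX\approx B$, where $X\in\R^{n\times\ell}$ is unknown and both $A$ and $B$ are observed with noise, apart from $k$ exact rows. When the noiseless coefficient matrix has collinearity, its rank $r$ is smaller than $n$ and the solutions form an affine set. A standard numerical method for this situation is total least squares (TLS) with a truncated singular value decomposition (SVD)~\cite{FGHO1997,GV1980}.

The consistency theory of this method asks very little of the noise. Its rows need only be independent and identically distributed (i.i.d.) with mean zero and covariance $\sigma^2I$, where $\sigma$ is unknown. Under this condition and a convergence condition on the noiseless data, Gleser~\cite{Gleser1981} proved strong consistency for $r=n$. Park and O'Leary~\cite{Park2011} treated the minimal norm solution for $r<n$, and Aishima~\cite{Aishima} obtained the whole solution set, allowing exact rows. The estimator in these theorems is truncated at the true rank. It is suggested in~\cite[Remark~1 and \S4.4]{Aishima} that the rank be estimated from the singular values, as is done in practice. One might therefore expect that the knowledge of $r$ can be dropped from the theorem.

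We show that it cannot, and we determine what can replace it. The following results hold under the assumptions of~\cite{Aishima}.
\begin{itemize}
\item Suppose that $(r,\sigma^2)$ is known to lie in a set $\K$ and that an estimator returns $L$ candidates. The best asymptotic probability that can be guaranteed for some candidate to lie within a fixed distance of the solution set is exactly $\min\{1,L/D(\K)\}$, where $D(\K)$ is an explicit integer (Theorem~\ref{thm:main}).

\item If $r$ is unknown and $\sigma$ is only known to lie in an open interval, however short, then $D(\K)=n-k$. For $L=1$, no estimator then has a better guarantee than truncation at a random rank. If $\sigma$ is known exactly, then $D(\K)=1$, and an explicit rule recovers the rank with probability one (Theorem~\ref{thm:upper}).

\item If the noise entries are i.i.d., a similar rule works without $\sigma$. For $n-k\ge2$, independence of the entries alone is not enough to recover the rank (Theorem~\ref{thm:iid}).

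\item Both rules use the largest norm of a projected row in addition to the singular values. For $n-k\ge2$, some such addition is necessary: the Gram matrix of the data does not suffice to recover the rank, even for known $\sigma$ and i.i.d.\ entries (Theorem~\ref{thm:gram}).
\end{itemize}
The lower bounds concern convergence in each fixed model. The unfavorable model depends on the estimator but not on the sample size, and it has a positive spectral gap. These bounds rely on the absence of moment conditions beyond the second; see Remark~\ref{rem:moment}.

The rest of the paper is arranged as follows. Section~\ref{sec:prev} reviews earlier results, and Section~\ref{sec:form} formulates the problem. Section~\ref{sec:main} presents the rank selection rules and the lower bounds with their proofs. Section~\ref{sec:conc} concludes the paper.

\section{Previous study}\label{sec:prev}
We first fix the notation. Let $d=n+\ell$, and let $w_1,\ldots,w_d$ be the coordinate vectors of $\R^d$. The symbols $\Ra(\cdot)$ and $\Nu(\cdot)$ denote the range and the null space, and $\dagger$ denotes the Moore--Penrose inverse. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\dist$ is the associated distance. We write $S\preceq S'$ or $S\prec S'$ when $S'-S$ is positive semidefinite or positive definite, respectively. The centered Gaussian law with covariance $S\succeq0$ is $\gamma_S$, and $*$ denotes convolution.

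\subsection{Truncated total least squares with row constraints}
The exact rows form a fixed, known matrix $C_1=[A_1\ \ B_1]\in\R^{k\times d}$ with $\rank(A_1)=k<n$. The case $k=0$ is allowed. Let the columns of $P\in\R^{d\times(d-k)}$ be an orthonormal basis of $\Nu(C_1)$. We let $m$ count only the noisy rows, which are
\[
c_i=\bar c_i+e_i\in\R^d\quad(i=1,\ldots,m),
\]
where $\bar c_1,\bar c_2,\ldots$ is a deterministic sequence called the design. In matrix form, $C_2=\bar C_2+E\in\R^{m\times d}$ with $\bar C_2=[\bar A_2\ \ \bar B_2]$. The assumptions of~\cite{Aishima} are the following.

\begin{assumption}\label{as:E}
The vectors $e_i$ are i.i.d.\ with mean zero and covariance $\sigma^2I_d$, where $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:T}
There is an integer $r$ with $k<r\le n$ such that, for all large $m$, the system
\begin{equation}\label{eq:system}
\begin{bmatrix}A_1\\ \bar A_2\end{bmatrix}X=\begin{bmatrix}B_1\\ \bar B_2\end{bmatrix}
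\end{equation}
is solvable and its coefficient matrix has rank $r$. Moreover, $m^{-1}P^\top\bar C_2^\top\bar C_2P$ converges to a matrix $\bar T$ of rank $r-k$.
\end{assumption}

A \emph{model} $\theta$ is a design together with a noise law, satisfying these two assumptions. For large $m$, the solution set $\X_\theta$ of~\eqref{eq:system} does not depend on $m$. Neither does the subspace $\Y=\Nu(C_1)\cap\Nu(\bar C_2)$, which has dimension $d-r$. This subspace determines the solution set, because $X\in\X_\theta$ if and only if the columns of $[-X^\top\ \ I_\ell]^\top$ lie in $\Y$. Let $X_{\min}$ be the minimal norm solution. Let $\bar Z$ be an orthonormal basis matrix of $\Y$, and put $\bar V=P^\top\bar Z$. Then $\bar Z=P\bar V$ and $\Ra(\bar V)=\Nu(\bar T)$.

The estimator is computed from
\[
G=P^\top C_2^\top C_2P.
\]
Let $\lambda_1\le\cdots\le\lambda_{d-k}$ be the eigenvalues of $m^{-1}G$, with orthonormal eigenvectors $v_1,\ldots,v_{d-k}$. For a trial rank $h\in\{k+1,\ldots,n\}$, define
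\[
Z_h=P[v_1,\ldots,v_{d-h}]=\begin{bmatrix}Z_{h,\rm upper}\\ Z_{h,\rm lower}\end{bmatrix},
\qquad X_h=-Z_{h,\rm upper}Z_{h,\rm lower}^\dagger,
\]
where $Z_{h,\rm lower}$ has $\ell$ rows. We state the known result in terms of orthogonal projectors.

\begin{theorem}[{\cite[Lemmas~3 and~4, Theorem~4, Corollary~1]{Aishima}}]\label{thm:known}
Under Assumptions~\ref{as:E} and~\ref{as:T}, with probability one,
\[
m^{-1}G\to\bar T+\sigma^2I_{d-k},\qquad Z_rZ_r^\top\to\bar Z\bar Z^\top,\qquad X_r\to X_{\min}.
\]
\end{theorem}

In particular, with probability one,
\begin{equation}\label{eq:limits}
\lim_{m\to\infty}\lambda_i=\sigma^2\quad(i\le d-r),\qquad
\lim_{m\to\infty}\lambda_i>\sigma^2\quad(i>d-r).
\end{equation}
For the full rank case under weaker conditions on the design, see~\cite{Shklyar2018}.

\subsection{Choice of the rank and related impossibility results}
By~\eqref{eq:limits}, the rank can be found by a threshold that tends to zero more slowly than the sampling error. Information criteria for the number of signals are based on this principle. Their strong consistency goes back to~\cite{ZKB1986}, and a recent treatment under finite fourth moments is~\cite{HZGZ}. Assumption~\ref{as:E}, however, provides no rate of convergence for $m^{-1}G$.

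For deterministic ill-posed problems, Bakushinskii~\cite{Bak1984} showed that a convergent regularization method must use the noise level. Harrach, Jahn, and Potthast~\cite{HJP2020} removed this obstruction for a known operator and repeated measurements of finite variance. In our problem the operator is noisy, and the relevant error is that of a second moment matrix, whose summands may have only a first moment.

The closest statistical result is that of Dembo and Peres~\cite{DP1994}. For laws with only a first moment, they showed that two sets of means can be distinguished with finitely many errors exactly when they lie in disjoint open sets. Moving a moment by a rare event is an idea of Bahadur and Savage~\cite{BS1956}, and topological arguments on consistency appear in~\cite{DP1994,LS1960}. We use both ideas. Unlike a mean, a covariance matrix can be moved appreciably in this way only upward. The general principle that semicontinuous functionals permit one-sided inference is developed by Donoho~\cite{Donoho1988}.

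In computable analysis, Ziegler~\cite{Ziegler2012} proved that the rank is an optimal amount of discrete advice for solving a singular homogeneous system. His nested perturbations, and the levels of discontinuity discussed there, are deterministic precursors of our induction and of Definition~\ref{def:depth}. They concern arbitrary perturbations of the input, whereas ours must come from one fixed i.i.d.\ noise law.

These results leave two questions about Theorem~\ref{thm:known}.
\begin{itemize}
\item Under the same assumptions, can an estimator that is not given $r$ find the solution set, or at least one solution?
\item If not, which prior information can replace $r$, and can the rank then be read from the singular values?
\end{itemize}

\section{Formulation of the estimation problem without the rank}\label{sec:form}
We describe prior information by an arbitrary nonempty set
\[
\K\subset\{k+1,\ldots,n\}\times(0,\infty).
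\]
Let $\Theta(\K)$ be the set of all models with $(r,\sigma^2)\in\K$. As in~\cite{Aishima}, no bound on $\|X_{\min}\|$ is given.

An \emph{estimator with $L$ candidates} returns, for each $m$, matrices $\widehat X_1,\ldots,\widehat X_L\in\R^{n\times\ell}$. They are Borel functions of $C_2$ and, possibly, of an independent auxiliary random variable. The functions may depend on $C_1$ and $\K$. For $R>0$, define
\begin{equation}\label{eq:alpha}
\alpha(\K,L,R)=\sup\ \inf_{\theta\in\Theta(\K)}\ \liminf_{m\to\infty}\
\Pb_\theta\Bigl(\min_{i\le L}\dist(\widehat X_i,\X_\theta)\le R\Bigr),
\end{equation}
where the supremum is over all such estimators. The event in~\eqref{eq:alpha} asks much less than Theorem~\ref{thm:known} provides, since one candidate need only be near one solution and $R$ may be large. We will express $\alpha$ by the following quantity.

\begin{definition}[Depth]\label{def:depth}
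Let $\K'$ consist of those $(r,s)\in\K$ such that, for every $\eta>0$, some $(r',s')\in\K$ satisfies
\[
r'>r,\qquad s-\eta<s'<s.
\]
Put $\K^{(0)}=\K$ and $\K^{(j+1)}=(\K^{(j)})'$. The depth $D(\K)$ is the least $j$ for which $\K^{(j)}$ is empty.
\end{definition}

Each step removes all pairs of the largest remaining rank, so $1\le D(\K)\le n-k$. If either $r$ or $\sigma$ is known, the depth is one. If all ranks are allowed and $\sigma^2$ ranges over an open interval, each step removes only the largest rank, and the depth is $n-k$.

The definition is one-sided. For example, suppose that all ranks are allowed and $n-k\ge2$. Then the set of variances $\{1\}\cup\{1+1/i:i\ge2\}$ gives depth one, whereas $\{1\}\cup\{1-1/i:i\ge2\}$ gives depth two.

For the positive results we need a substitute for a rate of convergence. The next lemma compares a truncated sample mean with the corresponding truncated expectation, simultaneously for all dyadic truncation levels.

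\begin{lemma}\label{lem:trunc}
Let $\xi_1,\xi_2,\ldots$ be i.i.d.\ random matrices with $\Ex\|\xi_1\|<\infty$, and put $\mu(t)=\Ex[\xi_1\one\{\|\xi_1\|\le t\}]$. There is a random variable $\kappa$, finite with probability one, such that
\[
\Bigl\|\frac1m\sum_{i=1}^m\xi_i\one\{\|\xi_i\|\le t\}-\mu(t)\Bigr\|\le\kappa\Bigl(\frac tm\Bigr)^{1/3}
\]
for all $t\in\{1,2,4,\ldots\}$ and all $m\ge t$.
\end{lemma}
\begin{proof}
Put $\xi_i^{(0)}=\xi_i\one\{\|\xi_i\|\le1\}$ and $\xi_i^{(j)}=\xi_i\one\{2^{j-1}<\|\xi_i\|\le2^j\}$ for $j\ge1$. The numbers $p_j=\Ex\|\xi_1^{(j)}\|$ are summable, and $\Ex\|\xi_1^{(j)}\|^2\le2^jp_j$. Define
\[
T_{j,m}=\sum_{i=1}^m\bigl(\xi_i^{(j)}-\Ex\xi_i^{(j)}\bigr),\qquad
\kappa_j=\sup_{m\ge2^j}m^{-2/3}2^{-j/3}\|T_{j,m}\|.
\]
Doob's inequality gives $\Ex\max_{m\le2^{h+1}}\|T_{j,m}\|^2\le8\cdot2^{h+j}p_j$. Summing over the blocks $2^h\le m<2^{h+1}$, we obtain
\[
\Ex\kappa_j^2\le8p_j\sum_{h\ge j}2^{-(h-j)/3}\le40p_j.
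\]
Hence $\sum_j\kappa_j^2<\infty$ with probability one. For $t=2^J\le m$, the left-hand side of the assertion is at most
\[
m^{-1}\sum_{j\le J}\|T_{j,m}\|\le m^{-1/3}\bigl(\sup_j\kappa_j\bigr)\sum_{j\le J}2^{j/3}.
\]
Thus $\kappa=5\sup_j\kappa_j$ has the required property.
\end{proof}

Because the bound holds for all $t$ at once, we may choose $t$ from the data so that no observation is truncated.

\section{Consistency analysis with an unknown rank}\label{sec:main}
We first construct $D=D(\K)$ rank selection rules, one of which is eventually correct. We then prove that no estimator has a better guarantee. The last two subsections treat independent noise entries and estimators based on the Gram matrix.

\subsection{Projection algorithm with rank selection}
Define
\begin{equation}\label{eq:tau}
b_m=\max_{i\le m}\|P^\top c_i\|^2,\qquad \tau_m=m^{-1}(\tr G)^{3/4}\,b_m^{1/4}.
\end{equation}
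Divide $\K$ into the layers $\K_j=\K^{(j-1)}\setminus\K^{(j)}$, $j=1,\ldots,D$. For each layer, carry out the following steps.
\begin{itemize}
\item For $h=k+1,\ldots,n$, compute
\[
s_j(h)=\inf\{s:(h,s)\in\K_j,\ s\ge\lambda_{d-h}-\tau_m\},\qquad\inf\emptyset=\infty.
\]
\item Let $\widehat r_j$ be the smallest $h$ that minimizes $s_j(h)$.
\item Return $Z_{\widehat r_j}$ and $X_{\widehat r_j}$.
\end{itemize}
The number $s_j(h)$ is a monotone function of $\lambda_{d-h}-\tau_m$, so the rules are measurable for every $\K$. If $\sigma$ is known and all ranks are allowed, there is one layer. The rule is then a discrepancy principle: it selects the smallest $h$ with
\begin{equation}\label{eq:discrepancy}
\lambda_{d-h}\le\sigma^2+\tau_m
\end{equation}
whenever there is one.

\subsection{Statistical asymptotic analysis of the selected rank}
From now on, $O(\cdot)$ and $o(\cdot)$ for random quantities hold with probability one, with constants that may depend on the sample path. Put $\delta_m=(b_m/m)^{1/3}$.

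\begin{lemma}\label{lem:onesided}
Under Assumptions~\ref{as:E} and~\ref{as:T}, with probability one,
\begin{equation}\label{eq:orders}
\liminf_{m\to\infty}b_m>0,\qquad b_m=o(m),\qquad\tau_m\to0,\qquad\delta_m=o(\tau_m),
\end{equation}
and $\lambda_{d-r}\le\sigma^2+\tau_m$ for all large $m$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:known}, the average $m^{-1}\tr G=m^{-1}\sum_{i\le m}\|P^\top c_i\|^2$ has a finite positive limit. Hence $\|P^\top c_m\|^2=o(m)$, which implies $b_m=o(m)$. Also $b_m\ge m^{-1}\tr G$, and $\tau_m/(b_m/m)^{1/4}$ has a finite positive limit. This proves~\eqref{eq:orders}.

Since $\bar Z^\top\bar c_i=0$, the vectors $\epsilon_i=\bar V^\top P^\top c_i=\bar Z^\top e_i$ are i.i.d.\ with covariance $\sigma^2I$. They satisfy $\|\epsilon_i\|^2\le b_m$ for $i\le m$. Apply Lemma~\ref{lem:trunc} to $\xi_i=\epsilon_i\epsilon_i^\top$, with the least $t\in\{1,2,4,\ldots\}$ such that $t\ge b_m$. Then $t=O(b_m)$, and $t\le m$ for large $m$. Therefore
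\[
m^{-1}\bar V^\top G\bar V=\mu(t)+O(\delta_m),\qquad\mu(t)\preceq\sigma^2I.
\]
By the Courant--Fischer theorem, $\lambda_{d-r}$ is at most the largest eigenvalue of $m^{-1}\bar V^\top G\bar V$. Thus $\lambda_{d-r}\le\sigma^2+O(\delta_m)$, and~\eqref{eq:orders} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:E} and~\ref{as:T}, suppose that $(r,\sigma^2)\in\K_j$. With probability one, $\widehat r_j=r$ for all large $m$, and hence
\[
Z_{\widehat r_j}Z_{\widehat r_j}^\top\to\bar Z\bar Z^\top,\qquad X_{\widehat r_j}\to X_{\min}.
\]
\end{theorem}
\begin{proof}
All inequalities below hold for large $m$ with probability one. Lemma~\ref{lem:onesided} gives $s_j(r)\le\sigma^2$. For $h<r$, \eqref{eq:limits} gives $s_j(h)\ge\lambda_{d-h}-\tau_m>\sigma^2$.

Since $(r,\sigma^2)\in\K^{(j-1)}\setminus\K^{(j)}$, there is $\eta>0$ such that $\K_j$ contains no pair $(h,s)$ with $h>r$ and $\sigma^2-\eta<s<\sigma^2$. For $h>r$, we have $\lambda_{d-h}-\tau_m>\sigma^2-\eta$, and therefore $s_j(h)\ge\sigma^2$. Thus $r$ is the smallest minimizer. The remaining assertions follow from Theorem~\ref{thm:known}.
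\end{proof}

\subsection{Deterministic construction of nearby systems with distant solutions}
We now prepare the lower bound. Call a $d\times d$ matrix $S\succeq0$ \emph{admissible for $r$} if
\begin{equation}\label{eq:adm}
\Ra(S)=\Ra(F),\qquad F=\begin{bmatrix}U\\ H\end{bmatrix},\qquad
U\in\R^{n\times(r-k)},\quad H\in\R^{\ell\times(r-k)},\quad\rank[A_1^\top\ \ U]=r.
\end{equation}
In this case $\Ra(S)\cap\Ra(C_1^\top)=\{0\}$, so $P^\top SP$ has rank $r-k$. By the strong law of large numbers, almost every realization of an i.i.d.\ sequence with law $\gamma_S$ is a design satisfying Assumption~\ref{as:T}, with $\bar T=P^\top SP$ and solution set
\[
\X(S)=\{X:A_1X=B_1,\ U^\top X=H^\top\}.
\]

Fix a unit vector $u\in\Nu(A_1)$. We say that $S$ has \emph{level $x$} if $F$ can be chosen so that the first column of $U$ is $u$ and $H_{11}=x$. The first entry of $u^\top X$ then equals $x$ for every $X\in\X(S)$. Consequently, solution sets of levels $x$ and $x'$ are at distance at least $|x-x'|$. For every $r$ there are admissible matrices of level zero and arbitrarily small norm.

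\begin{lemma}\label{lem:geom}
Let $S$ be admissible for $r$ with level $x$, and let $r<r'\le n$. For every $x'\in\R$, there are matrices $S'$ arbitrarily close to $S$ that are admissible for $r'$ with level $x'$.
\end{lemma}
\begin{proof}
Put $q=r-k$ and $q'=r'-k$. Write $S=F\Omega F^\top$ with $\Omega\succ0$ and $F=[f_1,\ldots,f_q]$. Choose $u_{q+1},\ldots,u_{q'}\in\R^n$ that extend the columns of $[A_1^\top\ \ U]$ to $r'$ independent vectors, and regard them as vectors of $\R^d$ by appending zeros. For $N>0$, define $F'=[f_1',\ldots,f_{q'}']$ by
\[
f_1'=f_1+(x'-x)w_{n+1},\qquad f_i'=f_i\quad(2\le i\le q),\qquad f_i'=u_i+Nw_{n+1}\quad(q<i\le q').
\]
The range of $F'$ contains
\[
\widetilde f_1=f_1'-\frac{x'-x}{N}f_{q+1}'=f_1-\frac{x'-x}{N}u_{q+1}.
\]
Let $\widetilde F=[\widetilde f_1,f_2,\ldots,f_q]$. For $\varepsilon>0$, the matrix $S'=\widetilde F\Omega\widetilde F^\top+\varepsilon F'F'^\top$ has range $\Ra(F')$, so it is admissible for $r'$ with level $x'$. Taking first $N$ large and then $\varepsilon$ small makes $S'$ as close to $S$ as desired.
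\end{proof}

\subsection{Lower bound for all estimators}\label{ssec:lower}
A small part of the noise covariance can be carried by events so rare that they are not seen for a long time. During that time, the data can imitate a model of higher rank and slightly smaller noise level. The next lemma allows us to turn this observation into a statement about fixed models.

Let $\Q$ be one of the following classes of laws on $\R^d$, and let $M\succ0$ be a matrix of the corresponding type.
\begin{itemize}
\item[(Q1)] All symmetric laws, that is, laws invariant under $x\mapsto-x$; $M$ is arbitrary.
\item[(Q2)] Products of $d$ symmetric laws on $\R$; $M$ is diagonal.
\item[(Q3)] Products of $d$ equal symmetric laws on $\R$; $M$ is a multiple of $I_d$.
\end{itemize}
Each class is complete in the total variation distance, which we use throughout. Let $\Q_M$ consist of the laws $\rho\in\Q$ with finite second moments and $\Cov\rho\preceq M$.

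\begin{lemma}\label{lem:baire}
Let $g_m:\Q\to[0,1]$ be continuous, and suppose that $\liminf_m g_m(\rho)>\beta$ whenever $\Cov\rho=M$. Let $\Op\subset\Q$ be an open set that meets $\Q_M$. Then there are an open set $\Op'\subset\Op$ and an integer $m'$ such that
\[
g_m(\rho)\ge\beta\quad\text{for all }\rho\in\Op'\cap\Q_M\text{ and }m\ge m',
\]
and $\Op'$ contains a law of bounded support whose covariance is $\prec M$.
\end{lemma}
\begin{proof}
For each $z\in\R^d$, the map $\rho\mapsto\int(z^\top x)^2\,d\rho(x)$ is a supremum of integrals of bounded functions, so it is lower semicontinuous. Hence $\Q_M$ is closed in $\Q$ and therefore complete.

We need two density properties. First, the laws with covariance exactly $M$ are dense in $\Q_M$. In case (Q1), if $\Cov\rho=\Sigma\preceq M$, take
\[
(1-\varepsilon)\rho+\varepsilon\gamma_{\Sigma+(M-\Sigma)/\varepsilon}.
\]
Second, the laws of bounded support with covariance $\prec M$ are dense in $\Q_M$. In case (Q1), move to the origin all mass outside a large centered ball and a fraction $\varepsilon$ of the remaining mass. In cases (Q2) and (Q3), apply these two operations to each factor.

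By hypothesis, $\Q_M$ is covered by the closed sets
\[
\{\rho\in\Q_M:\tr\Cov\rho\le\tr M-1/h\},\qquad
\{\rho\in\Q_M:g_m(\rho)\ge\beta\text{ for all }m\ge h\}\qquad(h=1,2,\ldots).
\]
By the Baire category theorem, one of them contains a nonempty set $\Op'\cap\Q_M$ with $\Op'\subset\Op$ open. The first density property excludes the sets of the first kind. The second density property supplies the required law in $\Op'$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For the models satisfying Assumptions~\ref{as:E} and~\ref{as:T}, every nonempty $\K$, every integer $L\ge1$, and every $R>0$,
\[
\alpha(\K,L,R)=\min\Bigl\{1,\frac{L}{D(\K)}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Write $D=D(\K)$. If $L\ge D$, return all the matrices $X_{\widehat r_j}$. If $L<D$, return those indexed by a uniformly random subset of $\{1,\ldots,D\}$ of size $L$. By Theorem~\ref{thm:upper}, these estimators attain the stated value.

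For the converse, suppose that the infimum in~\eqref{eq:alpha} exceeds some $\beta>L/D$ for some estimator. We use the class (Q1). Choose $(r_1,s_1)\in\K^{(D-1)}$, put $a=s_1/2$, and choose $S_1\prec aI$ admissible for $r_1$ with level zero. Set $\Op_0=\Q$.

We proceed by induction on $j=1,\ldots,D$. At the start of step $j$ we have a pair $(r_j,s_j)\in\K^{(D-j)}$ with $s_j>a$, a matrix $S_j\prec aI$ admissible for $r_j$ with level $3R(j-1)$, and an open set $\Op_{j-1}$ that meets $\Q_{M_j}$, where
\[
M_j=S_j+(s_j-a)I.
\]
For $\rho\in\Q$, apply the estimator to i.i.d.\ rows with law $\gamma_{aI}*\rho$. Let $g_{j,m}(\rho)$ be the probability that some candidate lies within distance $R$ of $\X(S_j)$. This function of $\rho$ is Lipschitz with constant $m$.

If $\Cov\rho=M_j$, we use the decomposition
\begin{equation}\label{eq:split}
\gamma_{aI}*\rho=\gamma_{S_j}*(\gamma_{aI-S_j}*\rho).
\end{equation}
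The law in parentheses has mean zero and covariance $s_jI$. Regard it as the noise law, and draw the design from $\gamma_{S_j}$. For almost every design, we obtain a model in $\Theta(\K)$ with solution set $\X(S_j)$. Fatou's lemma therefore gives $\liminf_m g_{j,m}(\rho)>\beta$.

Lemma~\ref{lem:baire} now provides an open set $\Op_j\subset\Op_{j-1}$, an integer $m_j$, and a law $\rho_j\in\Op_j$ with $\Cov\rho_j\prec M_j$, such that
\begin{equation}\label{eq:forced}
g_{j,m}\ge\beta\quad\text{on }\Op_j\cap\Q_{M_j}\quad\text{for all }m\ge m_j.
\end{equation}
If $j<D$, choose $\eta>0$ so small that
\[
\Cov\rho_j\preceq M_j-2\eta I,\qquad s_j-\eta>a,\qquad S_j\prec(a-\eta)I.
\]
By Definition~\ref{def:depth}, there is $(r_{j+1},s_{j+1})\in\K^{(D-j-1)}$ with $r_{j+1}>r_j$ and $0<s_j-s_{j+1}<\eta$. By Lemma~\ref{lem:geom}, there is $S_{j+1}$ admissible for $r_{j+1}$, with level $3Rj$, such that $\|S_{j+1}-S_j\|<s_j-s_{j+1}$. Then $s_{j+1}>a$, $S_{j+1}\prec aI$, and
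\[
\Cov\rho_j\preceq M_j-2\eta I\preceq M_{j+1}\preceq M_j.
\]
In particular, $\rho_j\in\Op_j\cap\Q_{M_{j+1}}$, and the induction continues.

Both $\Op_j$ and $\Q_{M_j}$ decrease with $j$. Hence~\eqref{eq:forced} applies to $\rho_D$ for every $j$, and
\[
\sum_{j=1}^Dg_{j,m}(\rho_D)\ge D\beta>L\qquad\text{for }m\ge\max_jm_j.
\]
All terms of this sum are probabilities under the same law of the data. The sets $\X(S_j)$ are at mutual distance at least $3R$, so each candidate is within distance $R$ of at most one of them. The sum is therefore at most $L$, a contradiction.
\end{proof}

The proof uses only realizations of Gaussian designs and noise with a smooth symmetric density. For a single estimate, Theorems~\ref{thm:upper} and~\ref{thm:main} give the following alternative.

\begin{corollary}\label{cor:main}
Consider the models in $\Theta(\K)$. If $D(\K)=1$, the solution set and $X_{\min}$ have strongly consistent estimators. If $D(\K)\ge2$, then for every estimator $\widehat X$ and all $R,\varepsilon>0$, there is a fixed model $\theta\in\Theta(\K)$ such that
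\[
\Pb_\theta\bigl(\dist(\widehat X,\X_\theta)>R\bigr)>1-\frac1{D(\K)}-\varepsilon
\quad\text{for infinitely many }m.
\]
The second case holds with $D(\K)=n-k$ when $n-k\ge2$, all ranks are allowed, and $\sigma^2$ ranges over any nonempty open interval.
\end{corollary}

By~\eqref{eq:limits}, $\lambda_1$ is a strongly consistent estimator of $\sigma^2$. The corollary shows that neither this nor any other estimate can replace the exact value in~\eqref{eq:discrepancy} for all models when $n-k\ge2$.

\subsection{Case of independent noise entries}
When all entries of $E$ are i.i.d., rare events hide the same amount of variance in every direction, and $\lambda_1$ can be used after all. Define
\begin{equation}\label{eq:gaprule}
\widehat r=\min\{h\in\{k+1,\ldots,n\}:\lambda_{d-h}\le\lambda_1+\tau_m\},
\end{equation}
with $\widehat r=n$ if the set is empty. The analysis rests on a bound for the residual of the exact subspace.

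\begin{lemma}\label{lem:residual}
Under Assumptions~\ref{as:E} and~\ref{as:T}, suppose that the entries $e_{ij}$ of $E$ are i.i.d. Then there are random scalars $a_m$ such that
\[
m^{-1}G\bar V=a_m\bar V+O(\delta_m).
\]
\end{lemma}
\begin{proof}
Let $\mathcal J$ be the set of indices of the nonzero rows of $\bar Z$. We first prove
\begin{equation}\label{eq:nocancel}
\max_{i\le m}e_{ij}^2=O(b_m)\qquad(j\in\mathcal J).
\end{equation}
For an entry law of bounded support, this follows from~\eqref{eq:orders}. Otherwise, take a unit vector $z\in\Y$ with $z_j\ne0$, and write $z^\top e_i=x_i+y_i$ with $x_i=z_je_{ij}$. The first index $i_h$ for which $|x_{i_h}|\ge2^h$ is finite with probability one and independent of the sequence $(y_i)$. Hence
\[
\Pb(|y_{i_h}|>2^{h-1})\le4^{1-h}\sigma^2.
\]
By the Borel--Cantelli lemma, $|z^\top e_{i_h}|\ge2^{h-1}$ for all large $h$. For large $m$, choose $h$ with $2^h\le\max_{i\le m}|x_i|<2^{h+1}$. Then $i_h\le m$, and
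\[
\max_{i\le m}|x_i|\le4|z^\top e_{i_h}|=4|z^\top c_{i_h}|\le4b_m^{1/2},
\]
because $z\in\Y\subset\Ra(P)$. This proves~\eqref{eq:nocancel}.

Let $t$ be the least element of $\{1,2,4,\ldots\}$ that bounds $e_{ij}^2$ for all $i\le m$ and $j\in\mathcal J$. Then $t=O(b_m)=o(m)$. Apply Lemma~\ref{lem:trunc} to $(e_{ij}^2)_{i\ge1}$ for each $j\in\mathcal J$. These sequences have the same function $\mu$. With $a_m=\mu(t)$, the diagonal entries of $m^{-1}E^\top E$ indexed by $\mathcal J$ are therefore $a_m+O(\delta_m)$.

We next use Kolmogorov's criterion~\cite[\S5.4]{Chung2001}: independent centered variables $\zeta_i$ with $\sum_ii^{-4/3}\Ex\zeta_i^2<\infty$ satisfy $\sum_{i\le m}\zeta_i=o(m^{2/3})$. It applies to the off-diagonal entries of $E^\top E$, whose summands have variance $\sigma^4$. It also applies to the entries of $P^\top\bar C_2^\top E$, since Assumption~\ref{as:T} and partial summation give $\sum_ii^{-4/3}\|P^\top\bar c_i\|^2<\infty$. As $m^{-1/3}=O(\delta_m)$, we obtain
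\[
m^{-1}E^\top E\bar Z=a_m\bar Z+O(\delta_m),\qquad m^{-1}P^\top\bar C_2^\top E=O(\delta_m).
\]
The assertion follows from $G\bar V=P^\top(\bar C_2+E)^\top E\bar Z$.
\end{proof}

\begin{theorem}\label{thm:iid}
The following statements hold under Assumptions~\ref{as:E} and~\ref{as:T}.
\begin{itemize}
\item[(i)] If the entries of $E$ are i.i.d., the rule~\eqref{eq:gaprule} equals $r$ for all large $m$ with probability one. Hence the conclusions of Theorem~\ref{thm:known} hold with $\widehat r$ in place of $r$.
\item[(ii)] Consider the models in $\Theta(\K)$ whose noise entries are independent, with laws that may differ between columns. For every estimator that returns a list of $L$ ranks, the infimum over these models of $\liminf_m\Pb_\theta(r\text{ is in the list})$ is at most $L/D(\K)$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) For $i\le d-r$, Lemma~\ref{lem:residual} gives $(\lambda_i-a_m)v_i^\top\bar V=O(\delta_m)$, and Theorem~\ref{thm:known} gives $\|v_i^\top\bar V\|\to1$. Hence $\lambda_{d-r}-\lambda_1=O(\delta_m)=o(\tau_m)$. For $h<r$, the difference $\lambda_{d-h}-\lambda_1$ has a positive limit, whereas $\tau_m\to0$. Thus $\widehat r=r$ for all large $m$.

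(ii) Choose $n-k$ coordinate vectors of $\R^n$ that extend the rows of $A_1$ to a basis. A diagonal $d\times d$ matrix with positive entries at the first $r-k$ of these coordinates and zeros elsewhere is admissible for $r$. Every neighborhood of it contains such matrices for all larger ranks.

Repeat the induction in the proof of Theorem~\ref{thm:main} with these matrices in place of those from Lemma~\ref{lem:geom}, omitting the levels, and with the class (Q2). All $M_j$ are diagonal, and the noise in~\eqref{eq:split} has independent entries. Let $g_{j,m}$ now be the probability that the list contains $r_j$. Since $r_1<\cdots<r_D$, we again have $\sum_jg_{j,m}\le L$, and the same contradiction follows.
\end{proof}

Since $r=d-\tr(\bar Z\bar Z^\top)$, part (ii) also excludes a consistent estimator of the projector $\bar Z\bar Z^\top$ for independent entries when $D(\K)\ge2$. Unlike Lemma~\ref{lem:geom}, this part does not need solutions of large norm.

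\begin{remark}\label{rem:moment}
Suppose that $\Ex\|e_1\|^{2+\varepsilon}<\infty$ for some $\varepsilon>0$. By the Marcinkiewicz--Zygmund law, $m^{-1}E^\top E-\sigma^2I$ is then bounded by a negative power of $m$. The residual argument above applies with $a_m=\sigma^2$, and~\eqref{eq:gaprule} with $1/\log m$ in place of $\tau_m$ is strongly consistent. This is the familiar situation for information criteria. Thus an extra moment is unnecessary for the estimator with known rank, but it changes the answer when the rank is unknown.
\end{remark}

\subsection{Estimators based on the Gram matrix}
The singular values and right singular vectors of $C_2$ carry the same information as $C_2^\top C_2$. Given $C_1$, this matrix determines $G$, the Gram matrix of all rows, every truncated solution, and the norms of all residuals. It does not determine $b_m$. We finally show that $C_2^\top C_2$ is insufficient in both settings in which our rules succeed.

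We use Prokhorov's central limit theorem in its multivariate form; see~\cite{BC2016}. For i.i.d.\ random vectors with finite second moments, the centered and normalized sums converge in total variation to a nondegenerate Gaussian law, provided that some partial sum has a density. We apply it on the space of symmetric matrices to $y_iy_i^\top$, where the $y_i\in\R^d$ have a density and finite fourth moments. The density condition holds because the law of $\sum_{i\le d}y_iy_i^\top$ is absolutely continuous with respect to a nonsingular Wishart law.

\begin{theorem}\label{thm:gram}
Let $n-k\ge2$, and consider the models with $\sigma=1$ satisfying Assumptions~\ref{as:E} and~\ref{as:T}. Let $\widehat X$ and $\widetilde r$ be possibly randomized estimators that depend on the noisy rows only through $m$ and $C_2^\top C_2$.
\begin{itemize}
\item[(i)] For every $R>0$, there is a model in which $\Pb_\theta(\dist(\widehat X,\X_\theta)\le R)$ does not tend to one.
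\item[(ii)] There is a model with i.i.d.\ noise entries in which $\widehat X$ does not converge to $X_{\min}$ in probability. There is also such a model in which $\Pb_\theta(\widetilde r=r)$ does not tend to one.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that the estimator in question succeeds in all the models concerned. We first choose a matrix $S_1$ admissible for $k+1$ and an event $\mathcal A_m$.

For (i), use the class (Q1). Let $S_1$ have level zero, and put $\mathcal A_m=\{\dist(\widehat X,\X(S_1))\le R\}$.

For (ii), use the class (Q3). Choose $j\le n$ such that the $j$th coordinate vector of $\R^n$ has a nonzero projection on $\Nu(A_1)$. Since $n-k\ge2$, we may take the unit vector $u\in\Nu(A_1)$ neither parallel nor orthogonal to that projection. Let $S_1$ be given by~\eqref{eq:adm} with $U=u$. The minimal norm solution is $A_1^\dagger B_1+uH^\top$, and we choose $H$ so that its $(j,1)$ entry is one. Put $\mathcal A_m=\{|\widehat X_{j1}-1|<1/2\}$ for the estimator $\widehat X$, and $\mathcal A_m=\{\widetilde r=k+1\}$ for the estimator $\widetilde r$.

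Let $g_m(\rho)$ be the probability of $\mathcal A_m$ for i.i.d.\ rows with law $\gamma_{S_1}*(\gamma_{I/2}*\rho)$. If $\Cov\rho=I/2$, conditioning on the design and dominated convergence give $g_m(\rho)\to1$. Put
\[
p_0=e^{-d/2}2^{-d-2},\qquad\beta=1-p_0/2.
\]
Lemma~\ref{lem:baire} gives an open set $\Op'$ such that $g_m\ge\beta$ on $\Op'\cap\Q_{I/2}$ for all large $m$. It also gives a law $\rho_1\in\Op'$ of bounded support with $\Delta=I/2-\Cov\rho_1\succ0$.

Next we choose a matrix $S_2$ admissible for $k+2$, vectors $z_1,\ldots,z_d$, and integers $n_1,\ldots,n_d$ such that
\begin{equation}\label{eq:spikes}
\sum_{h=1}^dn_hz_hz_h^\top=\Delta+S_2-S_1,\qquad\frac12\sum_{h=1}^dz_hz_h^\top\preceq\Delta.
\end{equation}
For (i), Lemma~\ref{lem:geom} gives $S_2$ of level $3R$ with $-\Delta\preceq S_2-S_1\preceq\Delta$. Take all $n_h=1$, and obtain the $z_h$ by factoring $\Delta+S_2-S_1$. For (ii), we have $\Delta=\eta I$ for some $\eta>0$. Take $S_2=S_1+\eta w_jw_j^\top$ and $z_h=\sqrt\eta\,w_h$, with $n_j=2$ and $n_h=1$ for $h\ne j$. The choice of $u$ makes $S_2$ admissible for $k+2$, and the $j$th row of every $X\in\X(S_2)$ is zero.

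In both cases, the assumed success of the estimator implies $\Pb(\mathcal A_m)\to0$ for i.i.d.\ rows with law $\gamma_{S_2}*\gamma_I$. Let $\psi_m(W)$ be the probability of $\mathcal A_m$ when the estimator receives the matrix $m(S_2+I)+\sqrt m\,W$, and set $\psi_m(W)=0$ if this matrix is not positive semidefinite. By Prokhorov's theorem, the integral of $\psi_m$ against a fixed nondegenerate Gaussian law tends to zero. Hence
\begin{equation}\label{eq:local}
\int_{\|W\|\le b}\psi_m(W)\,dW\to0\qquad\text{for every }b>0,
\end{equation}
where $dW$ is Lebesgue measure on the symmetric matrices.

Now let $\rho^{(m)}$ be the convolution of $\rho_1$ with the law of $\sqrt m\sum_h\zeta_hz_h$. Here the $\zeta_h$ are independent, take each of the values $\pm1$ with probability $1/(4m)$, and are zero otherwise. This law belongs to the class in use, and $\rho^{(m)}\in\Q_{I/2}$ by~\eqref{eq:spikes}. Moreover, $\rho^{(m)}\to\rho_1$. Therefore
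\begin{equation}\label{eq:beta}
g_m(\rho^{(m)})\ge\beta\quad\text{for all large }m.
\end{equation}

The corresponding rows can be written as $c_i=y_i+\sqrt m\sum_h\zeta_{ih}z_h$. The $y_i$ are i.i.d.\ with law $\gamma_{S_1+I/2}*\rho_1$ and covariance $\Gamma=S_1+I-\Delta$, and they are independent of the $\zeta_{ih}$. Let $\mathcal E_m$ be the event that exactly $n_h$ of $\zeta_{1h},\ldots,\zeta_{mh}$ are nonzero for each $h$, and that no row contains two nonzero $\zeta_{ih}$. The Poisson limit of the binomial law gives
\[
\lim_{m\to\infty}\Pb(\mathcal E_m)=\prod_{h=1}^d\frac{e^{-1/2}\,2^{-n_h}}{n_h!}\ge p_0.
\]
Put $N=\sum_hn_h$, and let $h(1),\ldots,h(N)$ list each $h$ exactly $n_h$ times. The Gram matrix is unchanged by permutations and sign changes of the rows, and the $y_i$ are symmetric. By~\eqref{eq:spikes}, the conditional law of $C_2^\top C_2$ given $\mathcal E_m$ is therefore that of $m(S_2+I)+\sqrt m\,(W_m+W_m')$, where
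\[
W_m=m^{-1/2}\sum_{N<i\le m}(y_iy_i^\top-\Gamma),\qquad
W_m'=\sum_{i\le N}\Bigl(y_iz_{h(i)}^\top+z_{h(i)}y_i^\top+m^{-1/2}(y_iy_i^\top-\Gamma)\Bigr).
\]
These two matrices are independent, and $W_m'$ is bounded in probability. By Prokhorov's theorem, $W_m$ converges in total variation to a nondegenerate Gaussian matrix $W$, which we take independent of the $y_i$. The laws of $W+W_m'$ are tight and have uniformly bounded densities. Thus~\eqref{eq:local} yields
\[
\Pb(\mathcal A_m\mid\mathcal E_m)=\Ex\psi_m(W+W_m')+o(1)\to0.
\]
It follows that $\limsup_mg_m(\rho^{(m)})\le1-p_0<\beta$, contradicting~\eqref{eq:beta}.
\end{proof}

In all our unfavorable models, the rank is the same for large finite $m$ and in the limit. The lower bounds therefore also apply to the larger class in~\cite[\S4.4]{Aishima}, where the rank may drop in the limit. Our positive results do not address that class.

\section{Conclusion}\label{sec:conc}
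Under Assumptions~\ref{as:E} and~\ref{as:T}, we have determined which prior information on the rank and the noise level permits consistent estimation. The condition is $D(\K)=1$, and knowledge of either number is sufficient. When neither is known, the best guaranteed asymptotic probability of approaching a solution is $1/(n-k)$, and $n-k$ candidates are necessary to raise it to one. For i.i.d.\ noise entries, the rule~\eqref{eq:gaprule} removes the need for both numbers. It uses the largest projected row norm, and for $n-k\ge2$ no rule based on the Gram matrix alone can take its place. The optimal probability of approaching a single solution when the entries are independent but not identically distributed remains open.

\end{document}
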